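# Limited-Memory BFGS with a Small Initial Matrix Attains the Optimal Global Rate for Suitable Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract** The limited-memory BFGS (L-BFGS) method obeys the lower complexity bounds for first-order methods, whatever its step sizes. We ask whether some step size rule attains these bounds. For every fixed memory $m\ge2$, we show that one does, provided that the objective is smooth and strongly convex with a Lipschitz continuous Hessian and the initial matrix is a fixed, sufficiently small multiple of the identity. The number of iterations is that of an optimal first-order method, multiplied by a factor of order $m$. It depends neither on the dimension nor on the Lipschitz constant of the Hessian. Every step decreases the objective and is as close to an exact line search as desired. The rule uses the problem constants, the target accuracy, and one- and two-dimensional searches of logarithmic cost. For $m=1$, we obtain the same rate without second derivatives, using periodic scalings and nonmonotone steps.

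**Keywords** Quasi-Newton methods · Limited-memory BFGS · First-order methods · Complexity analysis

**Mathematics Subject Classification** 90C53 · 90C25 · 90C60

## 1 Introduction

The limited-memory BFGS method [1,2] is a standard tool for large smooth problems. Jensen and Diehl [3] showed that it is a first-order method in the sense of Nesterov [4], for any step size rule and any nonzero scalar initial matrices. In high dimension, it may therefore need a number of iterations of order $\sqrt Q\ln(1/\varepsilon)$ to reach accuracy $\varepsilon$ on a problem with condition number $Q$. They point out that the quasi-Newton methods they consider need not attain this bound.

The known upper bounds are far from it. Liu and Nocedal [2] proved linear convergence of L-BFGS, without an accelerated rate. For full BFGS, the explicit dimension-free global rate has the order $1-1/Q$ of the gradient method [5]; see [6] for the case without strong convexity. Accelerated rates are available when a Hessian approximation is placed inside an extragradient or cubic regularization scheme [7–9], but then the iteration is a different one. There is also negative evidence. With memory one and exact line search, L-BFGS is a nonlinear conjugate gradient method [10], and the classical methods of that type are not optimal [11]. Several exact subspace methods with a short memory are not accelerated either [12].

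For the gradient method, carefully chosen step sizes improve the classical rate [13], although prescribed schedules cannot reach the optimal one [14]. The freedom of step sizes allowed in [3] raises two questions. (i) Can step sizes make the unmodified L-BFGS recursion an optimal method? (ii) If so, how far must they be from an ordinary line search?

**Contributions** For fixed memory $m\ge2$ and a small constant initial matrix, we construct a step size rule that attains the optimal order of iterations on smooth strongly convex functions with Lipschitz continuous Hessian (Theorem 3.1). All steps decrease the objective and satisfy the strong Wolfe curvature condition with any prescribed tolerance. Thus arbitrarily small deviations from exact line search suffice. For $m=1$, a nonmonotone rule with periodic scalings does the same without assumptions on the Hessian (Theorem 4.1). To our knowledge, these are the first accelerated global bounds for the L-BFGS recursion on nonquadratic functions.

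The rules make L-BFGS follow an accelerated scheme with low-dimensional searches. Such schemes go back to Nemirovski [15], and the one used here is a variant of those in [16,17]. Letting a quasi-Newton method remain in a subspace before it admits a new gradient is related to the lingering strategy of Gill and Leonard [18]. The new ingredient is that short steps near the minimizer in a plane can overwrite the memory with a chosen direction of that plane, and that the errors of this operation correct themselves.

Section 2 recalls the lower bounds and describes the accelerated scheme. Section 3 treats L-BFGS with $m\ge2$, and Section 4 treats $m=1$. Section 5 concludes. The main construction is in the Appendix.

## 2 First-Order Methods

We use Euclidean norms and write $\hat s:=s/\|s\|$. Consider the minimization of a $\mu$-strongly convex function $f:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz gradient, where $0<\mu\le L$. Let $x^\star$ be the minimizer and $x_0\neq x^\star$ the initial point, and put
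$$f^\star:=f(x^\star),\qquad Q:=L/\mu,\qquad R:=\|x_0-x^\star\|,\qquad G:=\|\nabla f(x_0)\|.$$
An oracle call returns $f(x)$ and $\nabla f(x)$. Arithmetic is exact.

A method is a *first-order method* if $x_k\in x_0+\operatorname{span}\{\nabla f(x_0),\dots,\nabla f(x_{k-1})\}$ for all $k$. The following lower bounds are known.

**Theorem 2.1** ([4, Th. 2.1.7], [3, Th. 2.2]) *Let $k\ge1$ and $n\ge2k+1$. There is a strongly convex quadratic with $L$-Lipschitz gradient on which every first-order method has $f(x_k)-f^\star\ge 3LR^2/(32(k+1)^2)$. For each $Q\ge8$, there is a quadratic with condition number at most $Q$ on which every first-order method has $\|x_k-x^\star\|^2\ge\frac12e^{-ck/\sqrt Q}R^2$, where $c$ is an absolute constant.*

For a target accuracy $\varepsilon>0$, define
$$J_\varepsilon:=2+4\sqrt Q\,\operatorname{arsinh}\sqrt{\mu R^2/\varepsilon}.$$
Then
$$J_\varepsilon\le 2+4\min\Big\{\sqrt{LR^2/\varepsilon},\ \sqrt Q\,\ln\big(1+2\sqrt{\mu R^2/\varepsilon}\big)\Big\}.$$
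A method that needs at most a constant multiple of $J_\varepsilon$ iterations therefore matches the order of both bounds in Theorem 2.1.

In all proofs and lemmas, we rescale $f$ and its argument so that $L=G=1$. Then $1\le R\le Q$, and the level set $\{f\le f(x_0)\}$ lies within distance $Q$ of $x^\star$.

Let $A_0:=0$ and $A_{j+1}:=A_j+\Delta_j$, where $\Delta_j>0$ solves
$$4\Delta_j^2=A_{j+1}(1+\mu A_{j+1}).$$
Since $2\Delta_j\le A_{j+1}+1$, we have $A_{j+1}\le2A_j+1$. Write $\mu A_j=\sinh^2\phi_j$ with $\phi_j\ge0$. Convexity of $\sinh^2$ gives $\mu\Delta_j\le4\Delta_j\sqrt\mu\,(\phi_{j+1}-\phi_j)$, so
$$A_j\ge\mu^{-1}\sinh^2(j\sqrt\mu/4). \tag{1}$$
Let $\bar J$ be the first index with $A_{\bar J}\ge Q^2/\varepsilon$, and put $\omega:=(4\bar J\sqrt{1+A_{\bar J}})^{-1}$. The numbers $\bar J$, $A_{\bar J+1}$ and $1/\omega$ are bounded by polynomials in $Q$ and $1/\varepsilon$.

The next lemma is the usual potential argument for acceleration with line searches (cf. [16]), with an allowance for errors.

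**Lemma 2.1** *Let $\ell_0,\dots,\ell_J$ be lines, where $J\le\bar J$. Let $u_j$ minimize $f$ on $\ell_j$, let $z_j\in\ell_j$ with $z_0=x_0$, and put*
$$z_j^+:=\frac{(1+\mu A_j)z_j+\mu\Delta_ju_j-\Delta_j\nabla f(u_j)}{1+\mu A_{j+1}}. \tag{2}$$
*Suppose that, for all $j<J$,*
$$f(u_{j+1})\le f(u_j)-\tfrac18\|\nabla f(u_j)\|^2,\qquad \|z_{j+1}-x^\star\|\le\|z_j^+-x^\star\|+\omega. \tag{3}$$
*Then $A_J(f(u_J)-f^\star)\le R^2$ and $\|z_J-x^\star\|\le2R$.*

*Proof* Put $E_j:=A_j(f(u_j)-f^\star)+\frac12(1+\mu A_j)\|z_j-x^\star\|^2$ and $g:=\nabla f(u_j)$. As $g$ is orthogonal to $\ell_j$, expanding (2) and using convexity of the squared norm gives
$$\begin{aligned}\tfrac{1+\mu A_{j+1}}2\|z_j^+-x^\star\|^2\le{}&\tfrac{1+\mu A_j}2\|z_j-x^\star\|^2+\tfrac{A_{j+1}}8\|g\|^2\\&+\Delta_j\big(\tfrac\mu2\|u_j-x^\star\|^2-g^T(u_j-x^\star)\big).\end{aligned}$$
By strong convexity, the last term is at most $-\Delta_j(f(u_j)-f^\star)$. The first condition in (3) then yields
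$$A_{j+1}(f(u_{j+1})-f^\star)+\tfrac{1+\mu A_{j+1}}2\|z_j^+-x^\star\|^2\le E_j.$$
The second gives $\sqrt{E_{j+1}}\le\sqrt{E_j}+\omega\sqrt{1+A_{\bar J}}$. Hence $\sqrt{E_J}\le R/\sqrt2+1/4\le R$. □

## 3 The Limited-Memory BFGS Method

Write $g_k:=\nabla f(x_k)$, $s_k:=x_{k+1}-x_k$ and $y_k:=g_{k+1}-g_k$. The L-BFGS iteration is
$$x_{k+1}=x_k+t_kd_k,\qquad d_k:=-H_kg_k.$$
The matrix $H_k$ is obtained from $\gamma_kI$, $\gamma_k>0$, by the updates
$$H\leftarrow V_i^THV_i+\frac{s_is_i^T}{s_i^Ty_i},\qquad V_i:=I-\frac{y_is_i^T}{s_i^Ty_i}, \tag{4}$$
for $i=\max\{0,k-m\},\dots,k-1$. We call these $s_i$ the *stored steps*, and $x_k+\mathbb Rd_k$ the *search line*. The matrix $H_k$ is positive definite and satisfies $H_ky_{k-1}=s_{k-1}$. By [3, Cor. 3.3], Theorem 2.1 applies to every choice of $t_k$ and $\gamma_k$.

For a tolerance $\eta\in(0,1)$, we require
$$t_k>0,\qquad f(x_{k+1})<f(x_k),\qquad |s_k^Tg_{k+1}|\le\eta\,|s_k^Tg_k|. \tag{5}$$
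The last condition implies that $t_k$ differs from the exact line search step by a relative amount of at most $\eta Q$.

**Theorem 3.1** *For each $m\ge2$, there is a constant $c_m$ with the following property. Let $f$ be as in Section 2, with an $M$-Lipschitz Hessian, and put*
$$K:=\max\{2,\ Q,\ G^2/(L\varepsilon),\ MG/L^2,\ 1/\eta\}.$$
*Let $\gamma_k=\gamma$ for all $k$, where $0<L\gamma\le K^{-c_m}$. There is a deterministic step size rule satisfying (5) with which L-BFGS reaches $f(x_k)-f^\star\le\varepsilon$ for some*
$$k\le(4m+3)\,J_\varepsilon.$$
*The rule is given $m,\mu,L,M,\eta,\varepsilon,\gamma$. It makes at most $C\ln(1/(L\gamma))$ oracle calls per iteration, where $C$ is an absolute constant.*

The rescaling in Section 2 preserves $K$, $L\gamma$ and the step sizes. From now on, $X=O(Y)$ means $\|X\|\le K^cY$, and $X\gtrsim Y$ means $X\ge K^{-c}Y$, with $c$ depending only on $m$. We write $X\asymp Y$ when both hold. In particular, $\omega\gtrsim1$. A number $h>0$ is *small* if $h\le K^{-c}$ for a sufficiently large such $c$.

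We first describe the search direction when the stored steps are close to a line or a plane.

**Lemma 3.1** *Let $k\ge1$, $\gamma_k=\gamma$ and $g_k=O(1)$. Then*
$$H_k=\sum_{i,l}c_{il}\hat s_i\hat s_l^T+O(\gamma),\qquad c_{il}=O(1), \tag{6}$$
*where the sum runs over the stored steps. Let $s,y,V$ belong to the newest pair, let $N$ be the orthogonal projector onto $s^\perp$, and put*
$$w:=Vg_k,\qquad\alpha:=\max_i\|N\hat s_i\|,\qquad\beta:=\max_i|\hat s_i^Tw|.$$
*Then $w\perp s$, $\beta=O(\alpha)$, and*
$$d_k=-\frac{s^Tg_k}{s^Ty}\,s+O(\beta+\gamma),\qquad \|d_k\|\ge|\hat s^Tg_k|, \tag{7}$$
$$Nd_k=-\gamma w+O(\alpha\beta+\alpha\gamma). \tag{8}$$
*If all stored $\hat s_i$ lie within distance $\sigma$ of a subspace with orthogonal projector $P$, then*
$$(I-P)d_k=O(\sigma\|Pg_k\|+\sigma^2+\gamma). \tag{9}$$

*Proof* We have $\|y_i\|\le\|s_i\|$ and $s_i^Ty_i\ge\mu\|s_i\|^2$. Thus $V_i=O(1)$, and $V_i^T\hat s_l-\hat s_l$ is an $O(1)$ multiple of $\hat s_i$. Expanding (4) gives (6), and (9) follows.

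Write $H_k=V^T(C'+\gamma W^TW)V+ss^T/s^Ty$. Here $W$ is the product of the older $V_i$, and $C'$ is a sum as in (6) over the older steps. Then
$$d_k=-\frac{s^Tg_k}{s^Ty}\,s-V^T(C'+\gamma W^TW)w.$$
Since $s^TV=0$, we have $w=Nw$, so $\beta=O(\alpha)$. Moreover, $C'w=O(\beta)$ and $NC'w=O(\alpha\beta)$. From $V_iN=N+O(\alpha)$, we get $NW^TWw=w+O(\alpha)$. As $NV^T=N$, this proves (8) and the first part of (7). The second part follows from $y^Td_k=-s^Tg_k$. □

Put $h:=\gamma^{1/11}$. We say that $x_k$ is *aligned* if the following hold:

- $f(x_k)\le f(x_0)$;
- the minimizer of $f$ on the search line is at distance at least $h^3$ from $x_k$;
- all stored $\hat s_i$ lie within distance $h^8$ of $\mathbb Rd_k$.

**Lemma 3.2** *Let $m\ge2$, let $f$ be as in Theorem 3.1, let $h$ be small, and let $x_k$ be aligned. Let $u$ minimize $f$ on the search line, and suppose that $g:=\nabla f(u)$ satisfies $\|g\|^2\ge\mu\varepsilon$. Let $z\in u+\operatorname{span}\{d_k,g\}$ with $z-u=O(1)$.*

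*Then at most $4m+3$ steps satisfying (5) lead to an aligned iterate whose value is at most $f(u)-\frac18\|g\|^2$ and whose search line passes within $\omega/2$ of $z$. Given $z$ to accuracy $O(h)$, each step size can be computed with at most $C\ln(1/h)$ oracle calls, where $C$ is an absolute constant.*

*Proof* See the Appendix. □

*Proof of Theorem 3.1* Choose $c_m$ so that $h$ is small. The point $x_0$ is aligned, since nothing is stored and the slope along $\hat d_0$ is $-1$. Put $z_0:=x_0$. The rule runs cycles $j=0,\dots,\bar J$, each starting at an aligned iterate with search line $\ell_j\ni z_j$.

First compute $\tilde u\in\ell_j$ within $h^{10}$ of $u_j$ by bisection. If $\|\nabla f(\tilde u)\|^2\le2\mu\varepsilon$, step to $\tilde u$ and stop. This step satisfies (5), and $f(\tilde u)-f^\star\le\varepsilon$.

Otherwise $\|\nabla f(u_j)\|^2\ge\mu\varepsilon$. Lemma 2.1, applied to the preceding cycles, gives $z_j^+-u_j=O(1)$. Apply Lemma 3.2 with $z=z_j^+$, approximated by using $\tilde u$ in (2). Let $z_{j+1}$ be the projection of this approximation onto the new search line. Then $\|z_{j+1}-z_j^+\|\le\omega/2+O(h)\le\omega$, so (3) holds. The definition of alignment contains no implicit constants, so the same $h$ serves in every cycle.

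Let $J\le\bar J$ be the first index with $A_J\ge R^2/\varepsilon$. By (1), $J+1\le J_\varepsilon$. If the rule has not stopped, Lemma 2.1 gives $f(u_J)-f^\star\le\varepsilon$, and cycle $J$ produces an iterate with a smaller value. □

**Remark 3.1** The auxiliary points $z_j$ affect the iterates only through the scalars $t_k$. All search directions are the ordinary L-BFGS directions, and no pair is skipped, damped or discarded early.

## 4 The Memoryless BFGS Method

For $m=1$, the memory cannot hold a plane. Instead, we rotate the search line about its minimizer and then translate it. The translation uses an uphill step.

**Theorem 4.1** *There is an absolute constant $c_1$ with the following property. Let $m=1$, let $f$ be as in Section 2, and put $K:=\max\{2,Q,G^2/(L\varepsilon)\}$. Let $\gamma_k=1/L$ when $3$ divides $k$, and $\gamma_k=\gamma$ otherwise, where $0<L\gamma\le K^{-c_1}$. There is a deterministic rule for positive step sizes with which L-BFGS reaches $f(x_k)-f^\star\le\varepsilon$ for some $k\le3J_\varepsilon$. The rule is given $\mu,L,\varepsilon,\gamma$ and makes at most $C\ln(1/(L\gamma))$ oracle calls per iteration, all on the search line.*

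*Proof* Put $h:=\sqrt\gamma$, which is small. Cycle $j$ starts at $k=3j$ with search line $\ell_j$, and $x_k$ is at distance at least $1$ from $u:=u_j$. This holds for $j=0$. We use the stopping test from the preceding proof, and may therefore assume that $g:=\nabla f(u)$ satisfies $\|g\|^2\ge\mu\varepsilon$.

*Rotation.* By (2) and Lemma 2.1,
$$z_j^+-u=a\hat d_k-bg,\qquad a,b=O(1),\qquad b=\frac{A_{j+1}}{4\Delta_j}\ge\frac14.$$
Take $x_{k+1}=u+\tau\hat d_k$ with $|\tau|\le2h$. By (8), the component of $d_{k+1}/\gamma$ orthogonal to $d_k$ is $-g+O(h)$. By (7), $\hat d_k^Td_{k+1}/\gamma$ has the sign of $-\tau$ and modulus $\gtrsim1/h$ when $|\tau|\ge h/2$. It is an $O(h^{-2})$-Lipschitz function of $\tau$. Bisection therefore finds $\tau$ with
$$(b/\gamma)\,d_{k+1}=z_j^+-u+O(h).$$
The new search line $\ell'$ passes within $O(h)$ of $u$ and of $z_j^+$.

Let $u'$ minimize $f$ on $\ell'$, and put $g':=\nabla f(u')$. Since $-\hat d_{k+1}^Tg_{k+1}\gtrsim1$, we have $f(u)-f(u')\gtrsim1$. Smooth convexity and $g'\perp\ell'$ give $f(x_{k+1})\ge f(u')+\frac12\|g_{k+1}-g'\|^2$. Thus
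$$f(u')\le f(u)-\tfrac12\|g-g'\|^2+O(h). \tag{10}$$

*Translation.* Take $x_{k+2}=u'+\tau'\hat d_{k+1}$ with $h\le\tau'\le2h$. Then $f(x_{k+2})<f(u)$, and (7) gives $\hat d_{k+2}=-\hat d_{k+1}+O(h)$. Let the next step have length $1/h$, and write $s,y,V$ for its data. As $\gamma_{k+3}=1$, the secant equation yields
$$x_{k+3}+d_{k+3}=x_{k+2}-H_{k+3}g_{k+2}=x_{k+2}-\frac{s^Tg_{k+2}}{s^Ty}\,s-V^TVg_{k+2}.$$
Here $\hat s^Tg_{k+2}=O(h)$, so this point equals $u'-g'+\kappa\hat d_{k+1}+O(h)$ for some $\kappa=O(1)$. Also $d_{k+3}=-s+O(1)$, so $\hat d_{k+3}=\hat d_{k+1}+O(h)$. Consequently, the new search line $\ell_{j+1}$ passes within $O(h)$ of $x-g'$ for each $x\in\ell'$ with $x-u'=O(1)$.

Taking $x=u'$ and using (10), we obtain
$$f(u_{j+1})\le f(u)-\tfrac12\|g-g'\|^2-\tfrac12\|g'\|^2+O(h)\le f(u)-\tfrac18\|g\|^2.$$
For $x\in\ell'$, cocoercivity gives $g'^T(x-x^\star)=g'^T(u'-x^\star)\ge\|g'\|^2$, and hence $\|x-g'-x^\star\|\le\|x-x^\star\|$. Let $z_{j+1}$ be the projection onto $\ell_{j+1}$ of $z_j^+-g'$, computed to accuracy $O(h)$. Then (3) holds. Since $\|s\|=1/h$, we also have $\|x_{k+3}-u_{j+1}\|\ge1$.

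Each cycle has three steps and contains an iterate with value below $f(u_j)$. The conclusion follows as in Theorem 3.1. □

## 5 Conclusions

For each fixed memory, the lower bounds that L-BFGS inherits as a first-order method are attained up to a constant factor. For $m\ge2$, a Lipschitz continuous Hessian and a small constant initial matrix, this needs only a suitable choice among step sizes arbitrarily close to those of exact line search. In that setting, any stronger lower bound must use more about the step size rule than the conditions (5).

These are complexity results, and the rules would be very sensitive to rounding errors. The number of oracle calls exceeds the number of iterations by a logarithmic factor. We have not settled whether the factor $m$ or the assumption on the Hessian can be removed. The customary scaling $\gamma_k=s_{k-1}^Ty_{k-1}/\|y_{k-1}\|^2$ and the full-memory Broyden and Huang families also remain open.

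## Appendix: Proof of Lemma 3.2

All steps below decrease $f$, so all gradients are $O(1)$. There are at most $4m+3$ steps, so the implicit constants may grow from one step to the next.

**Step 1: The plane and the target.** Let $T:=\operatorname{span}\{d_k,g\}$, with orthogonal projector $P$. It is two-dimensional because $g\perp d_k$. Let $v$ minimize $f$ on $u+T$, and put
$$B:=P\nabla^2f(v)P,\qquad\bar s:=v-u,\qquad\bar y:=\nabla f(v)-g.$$
Convexity and strong convexity give
$$-g^T\bar s\ge f(u)-f(v)\ge\tfrac12\|g\|^2,\qquad\|\bar s\|\le Q\|g\|. \tag{11}$$
Hence $\|\bar s\|\gtrsim1$, and the angle between $\bar s$ and $d_k$ has sine at least $1/(2Q)$. Define
$$\lambda:=\frac{(u-x_k)^T(g-g_k)}{\|u-x_k\|^2}\in[\mu,1],\qquad \bar V:=I-\frac{\bar y\bar s^T}{\bar s^T\bar y},$$
$$\bar C:=\frac1\lambda\bar V^T\hat d_k\hat d_k^T\bar V+\frac{\bar s\bar s^T}{\bar s^T\bar y}.$$
The range of $\bar C$ lies in $T$. For $\zeta\in T$,
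$$\zeta^T\bar C\zeta\ge(\hat d_k^T\bar V\zeta)^2+(\bar s^T\zeta)^2/\|\bar s\|^2\gtrsim\|\zeta\|^2,$$
because $\hat d_k^T\bar V\zeta=\hat d_k^T\zeta+O(|\bar s^T\zeta|)$. Thus $B$, $\bar C$ and their inverses on $T$ are $O(1)$.

Choose a unit vector $e\in T$ with
$$\operatorname{dist}(z,v+\mathbb Re)\le\omega/4,\qquad|e^TB\bar s|\gtrsim1. \tag{12}$$
To do so, rotate the direction of $z-v$ (any direction if $z=v$) by the two angles $\pm\vartheta$, where $\vartheta:=\omega/(8+8\|z-v\|)$. One of the results satisfies $|e^TB\bar s|\ge\|B\bar s\|\sin\vartheta$.

Let $e'\in T$ be a unit vector with $e^TBe'=0$. Then
$$\|P\zeta\|=O(|e^T\zeta|+|e'^T\zeta|)\quad\text{for all }\zeta\in\mathbb R^n. \tag{13}$$
Put $\chi:=e^T\bar C^{-1}e'$. With a constant $\Lambda=O(1)$ fixed in Step 3, choose the target
$$q:=\begin{cases}v+he,&\text{Case 1: }|\chi|\le2\Lambda h,\\ v+hB^{-1}\bar C^{-1}e',&\text{Case 2: }|\chi|\ge\Lambda h.\end{cases}$$
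Either choice is allowed when both cases apply. By (11), $q=u+a\hat d_k-bg$ with $a,b=O(1)$ and $b\ge1/4$.

**Step 2: Two steps reach the target.** Take $x_{k+1}=u+\tau\hat d_k$ with $|\tau|\le2h^7$. Since $\|x_k-u\|\ge h^3$, this step satisfies (5). At index $k+1$, Lemma 3.1 applies with $\alpha\le h^8$ and $w=g+O(h^7)$. As $\gamma=h^{11}$, it gives
$$Nd_{k+1}=-\gamma\big(g+O(h^5)\big),\qquad \hat d_k^Td_{k+1}=-\frac{\|s_k\|^2}{s_k^Ty_k}\,\hat d_k^Tg_{k+1}+O(h^8).$$
For $|\tau|\ge h^7/2$, the second quantity has the sign of $-\tau$ and modulus $\gtrsim h^7$. By continuity, we can choose $\tau$ so that
$$\big|(b/\gamma)\,\hat d_k^Td_{k+1}-a\big|\le h^2. \tag{14}$$
Set $t_{k+1}:=b/\gamma$. Then
$$x_{k+2}=q+O(h^2),\qquad\operatorname{dist}(\hat s_{k+1},T)=O(h^5).$$
We have $s_{k+1}^Tg_{k+2}=O(h)$, whereas $-s_{k+1}^Tg_{k+1}\gtrsim1$. By (11),
$$f(x_{k+2})\le f(v)+O(h)\le f(u)-\tfrac18\|g\|^2. \tag{15}$$
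So this step also satisfies (5).

Since $m\ge2$, both new steps are stored at index $k+2$. Every older stored step satisfies $V_k^T\hat s_i=O(h^8)$, because $V_k^Ts_k=0$. Furthermore,
$$s_k^Ty_k/\|s_k\|^2=\lambda+O(h^4),\qquad(s_{k+1},y_{k+1})=(\bar s,\bar y)+O(h).$$
Thus (4) gives $H_{k+2}=\bar C+O(h)$, and (6) gives $H_{k+2}(I-P)=O(h^5)$. Using $P\nabla f(v)=0$ and the Lipschitz continuity of the Hessian, we obtain
$$Pg_{k+2}=B(q-v)+O(h^2),\qquad d_{k+2}=-\bar CB(q-v)+O(h^2). \tag{16}$$

**Step 3: Turning to the direction $e$.** We show that the following properties hold at an index $i=k'\in\{k+2,k+3\}$, for some $\xi$ with $h^2\le\xi=O(h)$:

- (a) $x_i=v+O(h)$ and $\hat d_i=\pm e+O(h)$;
- (b) $\hat d_i$ and all stored $\hat s_l$ lie within $O(h^5)$ of $T$;
- (c) $|\hat d_i^Tg_i|\asymp\xi$ and $e'^Tg_i=O(h\xi)$.

In Case 1, take $k'=k+2$ and $\xi=h$. The orthogonal complement of $e'$ in $T$ is $\mathbb RBe$, so $\bar C^{-1}e=\kappa Be+\chi e'$ with $|\kappa|\asymp1$. Hence $\bar CBe=e/\kappa+O(h)$. Now (16) gives (a), and (9) gives (b). Property (c) follows from (a), (b) and (16).

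In Case 2, (16) reads
$$Pg_{k+2}=h\bar C^{-1}e'+O(h^2),\qquad d_{k+2}=-he'+O(h^2).$$
By (9), $\hat d_{k+2}$ lies within $O(h^5)$ of $T$, so $|\hat d_{k+2}^Tg_{k+2}|\asymp h$. Choose $t_{k+2}$ such that
$$-h^5\le\hat s_{k+2}^Tg_{k+3}\le0. \tag{17}$$
This step satisfies (5) and has length $O(h)$. Moreover,
$$Py_{k+2}/\|s_{k+2}\|=-Be'+O(h). \tag{18}$$
It follows that $e^Tg_{k+3}=h\chi+O(h^2)$, with a constant independent of $\Lambda$. Fix $\Lambda$ to exceed this constant by at least one. Then $p:=Pg_{k+3}$ and $\xi:=\|p\|$ satisfy $h^2\le\xi=O(h)$. By (17), $e'^Tp=O(h\xi)$, so $p$ makes an angle $O(h)$ with $\mathbb RBe$.

Take $k'=k+3$. By (12) and (17),
$$|\hat s_{k+1}^TV_{k+2}g_{k'}|=|\hat s_{k+1}^Tp|+O(h^5)\gtrsim\xi.$$
The step $s_{k+1}$ is still stored, so (4) gives $g_{k'}^TH_{k'}g_{k'}\gtrsim\xi^2$. On the other hand, (9) gives $(I-P)d_{k'}=O(h^5\xi)$, and therefore
$$g_{k'}^TH_{k'}g_{k'}\le\xi\|d_{k'}\|+O(h^5\xi).$$
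Hence $\|d_{k'}\|\gtrsim\xi$, which proves (b). The secant equation $y_{k+2}^Td_{k'}=-s_{k+2}^Tg_{k'}$, together with (17) and (18), gives $e'^TB\hat d_{k'}=O(h)$. This proves (a), and (c) follows from the direction of $p$.

**Step 4: Overwriting the memory.** For $i=k',\dots,k'+4m-1$, choose $t_i$ so that
$$\frac\eta2\le\frac{s_i^Tg_{i+1}}{s_i^Tg_i}\le\eta. \tag{19}$$
These steps satisfy (5). We show that they preserve (a)–(c), and we estimate the sine $\theta_i$ of the angle between $d_{i+1}$ and $s_i$.

Assume (a)–(c) at index $i$. Strong convexity gives $s_i=O(\xi)$. By (a) and $e'^TBe=0$, we have $e'^Ty_i=O(h\|s_i\|)$. Consequently,
$$|\hat s_i^Tg_{i+1}|\asymp\xi,\qquad e'^Tg_{i+1}=O(h\xi),\qquad e'^Tw=O(h\xi),$$
where $w:=V_ig_{i+1}$. Also $\hat s_i^Tw=0$. Using (a), (b) and (13), we conclude that
$$Pg_{i+1}=O(\xi),\qquad Pw=O(h\xi).$$

Apply Lemma 3.1 at index $i+1$, and write $\alpha_i,\beta_i$ for its parameters. For each stored step, $N\hat s_l$ has norm at most $\alpha_i$ and lies within $O(h^5)$ of $T$. Since $\hat s_l^Tw=(N\hat s_l)^Tw$, this gives
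$$\beta_i=O(\alpha_ih\xi+h^5).$$
By (7), $\|d_{i+1}\|\gtrsim\xi\ge h^2$. Thus (8) yields
$$\theta_i=O(h\alpha_i^2+h^3\alpha_i+h^9). \tag{20}$$
As $\alpha_i\le1$, we get $\theta_i=O(h)$, which proves (a) at index $i+1$. Property (b) follows from (9). Finally,
$$\hat d_{i+1}^Tg_{i+1}=\pm\hat s_i^Tg_{i+1}+O(h\xi+h^5),$$
which proves (c).

The triangle inequality for angles gives $\alpha_i\le\theta_{i-1}+\dots+\theta_{i-m+1}$ for $i\ge k'+m$. Applying (20) to the four successive blocks of $m$ steps, we obtain
$$\theta_i=O(h),\qquad O(h^3),\qquad O(h^6),\qquad O(h^9),$$
respectively. At index $k'+4m$, all stored directions therefore lie within $O(h^9)\le h^8$ of the line spanned by the search direction. By (c), the minimizer on the search line is at distance $\gtrsim h^2$, which exceeds $h^3$. This iterate is aligned. Its value obeys the bound in (15). By (a) and (12), its search line passes within $\omega/4+O(h)\le\omega/2$ of $z$.

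**Step 5: Cost of the searches.** The argument tolerates errors $O(h^2)$ in $a$, $b$ and $\chi$. It therefore suffices to compute $u$ to accuracy $h^{10}$, and $v$ and $B$ to accuracy $O(h^3)$. In the analysis, $e$ is the normalized projection of the computed direction onto $T$, and (12) still holds.

We find $u$ by bisection, $v$ by the two-dimensional ellipsoid method [11] in the computed plane, and $B$ by gradient differences. The function of $\tau$ in (14) is Lipschitz with constant $O(h^{-14})$, and the expression inside the absolute value changes sign. Hence (14) can be met by bisection. Conditions (17) and (19) can be met by bisection on a monotone directional derivative. All initial radii, Lipschitz constants and inverse tolerances are bounded by fixed powers of $1/h$. Each search thus needs at most $C\ln(1/h)$ oracle calls. □

## References

1. Nocedal, J.: Updating quasi-Newton matrices with limited storage. Math. Comput. **35**, 773–782 (1980)
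2. Liu, D.C., Nocedal, J.: On the limited memory BFGS method for large scale optimization. Math. Program. **45**, 503–528 (1989)
3. Jensen, T.L., Diehl, M.: An approach for analyzing the global rate of convergence of quasi-Newton and truncated-Newton methods. J. Optim. Theory Appl. **172**, 206–221 (2017)
4. Nesterov, Y.: Introductory Lectures on Convex Optimization: A Basic Course. Kluwer, Boston (2004)
5. Jin, Q., Jiang, R., Mokhtari, A.: Non-asymptotic global convergence rates of BFGS with exact line search. arXiv:2404.01267 (2024)
6. Ding, L., Jin, Q., Yang, J., Zhou, B.: On the complexity of BFGS method for smooth convex optimization without strong convexity. arXiv:2608.16009 (2026)
7. Jiang, R., Mokhtari, A.: Accelerated quasi-Newton proximal extragradient: faster rate for smooth convex optimization. In: Advances in Neural Information Processing Systems 36 (2023)
8. Scieur, D.: Adaptive quasi-Newton and Anderson acceleration framework with explicit global (accelerated) convergence rates. In: Proceedings of AISTATS (2024)
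9. Mokhtari, A., Patitucci, F.: Improved gradient complexity for quasi-Newton proximal extragradient methods via certified curvature reuse. arXiv:2610.40608 (2026)
10. Shanno, D.F.: Conjugate gradient methods with inexact searches. Math. Oper. Res. **3**, 244–256 (1978)
11. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
12. Kuruzov, I., Dorofeev, I., Gasnikov, A.: Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727 (2026)
13. Altschuler, J.M., Parrilo, P.A.: Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule. J. ACM **72**(2) (2025)
14. Ma, J., Chen, Y.: A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418 (2026)
15. Nemirovski, A.: Orth-method for smooth convex optimization (in Russian). Izv. AN SSSR, Tekhn. Kibernet. **2** (1982)
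16. Nesterov, Y., Gasnikov, A., Guminov, S., Dvurechensky, P.: Primal–dual accelerated gradient methods with small-dimensional relaxation oracle. Optim. Methods Softw. **36**, 773–810 (2021)
17. Bubeck, S., Lee, Y.T., Singh, M.: A geometric alternative to Nesterov's accelerated gradient descent. arXiv:1506.08187 (2015)
18. Gill, P.E., Leonard, M.W.: Reduced-Hessian quasi-Newton methods for unconstrained optimization. SIAM J. Optim. **12**, 209–237 (2001)
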